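# Which Minimizer Does the Wireless Channel Select? Fading Biases Zero-Order Federated Learning Toward Fair Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-point zero-order federated learning method (1P-ZOFL) of Mhanna and Assaad feeds an unknown fading channel directly into its gradient estimate. Existing analyses bound the gradient but do not say which minimizer is reached. We show that the answer depends on how the loss is split among the devices, and that the channel favors even splits. Under slow cooling, the method almost surely selects the wells of a landscape whose barriers are weighted by the inverse received power, which at high signal-to-noise ratio is governed by Jain's fairness index. It then finds the global minimum when the devices agree, but a sufficiently fair local minimum can displace the global one. On a manifold of minimizers, we classify the polynomial step sizes into three phases. In one phase the model has an explicit limit law, in which each minimizer is again weighted by its fairness. Finally, one extra term at the server selects the globally fairest point of the manifold at no communication cost. No server can do this from the same transmissions over an ideal channel.

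## I. Introduction

Zero-order (ZO) methods optimize from function values. The one-point estimator [2] multiplies a random direction by a single value, so its variance is set by the size of the loss and generally does not vanish at a minimizer.

In federated learning (FL), $N$ devices and a server minimize
$$F(\theta)=\sum_{i=1}^N F_i(\theta),\qquad F_i(\theta)=\mathbb E f_i(\theta,S_i),\qquad \theta\in\mathbb R^d .$$
Mhanna and Assaad [1] run a one-point method over an unknown fading channel, with two scalar transmissions per round. They study almost sure convergence of $\nabla F(\theta_k)$ and give a rate close to $K^{-1/3}$. A later two-point variant has rate $K^{-1/2}$ [3]. These guarantees treat all stationary points alike.

The channel does not treat them alike. The server receives $\sum_i h_if_i+n$, and independent zero-mean gains add in power. With unit-variance gains and noise variance $N\sigma_n^2$, the received power is
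$$D(\theta)=\sum_i\mathbb Ef_i(\theta,S_i)^2+N\sigma_n^2=\frac{F(\theta)^2}{NJ(\theta)}+\sum_i\operatorname{Var}f_i(\theta,S_i)+N\sigma_n^2. \tag{1}$$
The last form holds where $F\ne0$, and $J=F^2/(N\sum_iF_i^2)$ is Jain's fairness index [4]. For nonnegative losses, $J$ ranges from $1/N$, when one device bears the whole loss, to $1$, when all share it equally. Other things being equal, the fairer of two models therefore produces the quieter gradient estimate. We ask whether this decides where the algorithm ends up.

### A. Motivation for Our Work

**Channel Noise.** Signal-dependent fading noise is a known variance term in over-the-air FL [5]. Additive receiver noise has been used to escape saddle points [6] and to sample from a posterior [7]. We know of no work that determines which minimizer the fading selects.

**Implicit Bias.** Zhang et al. [8] show that ZO descent on convex objectives favors minimizers with a small Hessian trace. Bruno and Lim [9] find the same regularizer in a nonconvex Langevin variant. Motion along a manifold of minimizers is described in [10]–[12] over finite rescaled horizons, as a constant step size tends to zero. Annealing by stochastic approximation is treated in [13], [14], and loss-dependent noise in [15]. The Hessian trace depends on $F$ alone, so it cannot distinguish two splits of the same objective.

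**Fairness.** Fair FL is usually obtained by changing the objective or reweighting the devices [16], including in over-the-air systems [17]. In 1P-ZOFL, the devices send raw losses and the server never observes an individual one.

### B. Contribution

We prove three selection theorems for nonconvex objectives. Each holds almost surely along a single infinite run, with no injected noise.

- Theorem 1 identifies the wells that unmodified 1P-ZOFL selects under slow cooling, from any initial model. Changing only the split of the loss can move the selection from the global minimum to any prescribed local minimum.
- Theorem 2 treats a manifold of minimizers. The step sizes of [1] freeze the model at a random point, and the Hessian-trace bias of [8] appears in a second phase. In the third, the model has limit density proportional to $1/(D\sqrt{\det H})$, where $H$ is the normal Hessian.
- Theorem 3 turns this preference into exact selection of the global minimizers of $D$ on the manifold.

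The proofs use Katzenberger's limit map [10], Freidlin–Wentzell theory [18], and occupation-measure and Poisson-equation methods from [20], [21]. Those tools are classical. What is new is the selection law of the channel, the phase diagram, and the server rule of Theorem 3.

## II. Algorithm

### A. The 1P-ZOFL Algorithm

In round $k$, device $i$ has gain $h_{i,k}$ in the pilot slot and $h'_{i,k}$ in the data slot. The two receiver noises are $n_k$ and $n'_k$. Put $s^2=N(1+\sigma_n^2)$ and $w(z)=2z-z^3/3$.

> **Algorithm 1.** Given $\theta_1$ and deterministic sequences $\alpha_k,\gamma_k>0$ and $\lambda_k\ge0$, repeat for $k=1,2,\dots$
>
> 1. Every device sends $1$. The server receives $r_k=\sum_jh_{j,k}+n_k$.
> 2. The server draws $\Phi_k$ and broadcasts $\theta_k'=\theta_k+\gamma_kr_k\Phi_k$.
> 3. Every device sends its loss. The server receives $y_k=\sum_ih'_{i,k}f_i(\theta'_k,S_{i,k})+n'_k$.
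> 4. The server sets $\theta_{k+1}=\theta_k-\alpha_kg_k$, where
> $$g_k=\Phi_k\big(y_k+\mu_k\,w(r_k/s)\,y_k^2\big),\qquad \mu_k=\frac{\lambda_k\alpha_k}{2s\gamma_k}.$$

With $\lambda_k=0$, this is the method of [1], indexed by rounds and normalized to unit channel variance. Among the three theorems, only Theorem 3 uses $\lambda_k\neq0$.

### B. The Estimated Gradient

The following two assumptions hold throughout.

**Assumption 1.** Each pair $(h_{i,k},h'_{i,k})$ is centered Gaussian, with unit variances and covariance $\rho\in(0,1]$. The noises are $\mathcal N(0,N\sigma_n^2)$ with $\sigma_n>0$. The $\Phi_k$ are identically distributed symmetric unit vectors with $\mathbb E\Phi_k\Phi_k^T=I/d$, and $S_{i,k}$ has the law of $S_i$. All gain pairs, noises, directions and samples are mutually independent.

This covers the random-sign directions of [1] and the uniform law on the sphere.

**Assumption 2.** The losses $f_i$ are bounded. The functions $F_i$ and $\mathbb Ef_i(\cdot,S_i)^2$ are smooth, with bounded derivatives of every order.

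Let $\mathcal H_k$ be the history before round $k$. Constants $c,C>0$ may change from line to line. Define
$$\eta_k=\frac{\rho\alpha_k\gamma_k}{d},\qquad b(\theta)=\frac{\rho s^2}{2}\,\mathbb E\big[\Phi\,\nabla^3F(\theta)[\Phi,\Phi,\Phi]\big].$$

**Lemma 1.** Let $\gamma_k$ and $\mu_k$ be bounded. Uniformly in $k$ and $\theta_k$, each conditional moment of $\|g_k\|$ is bounded, and
$$\mathbb E[g_k|\mathcal H_k]=\frac{\rho\gamma_k}{d}\nabla F+\gamma_k^3b+\frac{\lambda_k\alpha_k}{2d}\nabla D+O(\gamma_k^4+\lambda_k\alpha_k\gamma_k),$$
$$\mathbb E[g_kg_k^T|\mathcal H_k]=\frac DdI+O(\gamma_k+\mu_k),$$
where the functions are evaluated at $\theta_k$.

*Proof:* See Appendix A.

Write $\mathcal G_kU=\mathbb E[U(\theta_{k+1})-U(\theta_k)|\mathcal H_k]$. Taylor's formula and Lemma 1 give the expansion on which the analysis rests:
$$\mathcal G_kU=-\eta_k\langle\nabla F,\nabla U\rangle+\frac{\alpha_k^2}{2d}\big(D\,\Delta U-\lambda_k\langle\nabla D,\nabla U\rangle\big)-\alpha_k\gamma_k^3\langle b,\nabla U\rangle+R_k, \tag{2}$$
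$$|R_k|\le C\|U\|_{C^3}\Big(\alpha_k\gamma_k^4+\alpha_k^2\big[(1+\lambda_k)\gamma_k+\mu_k+\alpha_k\big]\Big).$$
Thus 1P-ZOFL acts as gradient descent at a local temperature proportional to $D(\theta)\alpha_k/\gamma_k$.

## III. Convergence Analysis

We say that the iterates *select* a closed set if, almost surely, for every neighborhood of the set, the fraction of rounds $k\le K$ spent in that neighborhood tends to one.

### A. Selection Among Wells

In this subsection the losses are $\mathbb Z^d$-periodic, so the model lives on the torus $\mathbb T^d$. This prevents escape to infinity under bounded losses. Define
$$V(x,x')=\inf\Big\{\int_0^T\frac{\|\dot\phi+\nabla F(\phi)\|^2}{4D(\phi)}\,dt\ :\ T>0,\ \phi(0)=x,\ \phi(T)=x'\Big\}.$$
Climbing a gradient line costs $\int dF/D$. For deterministic losses and vanishing receiver noise, this is $\int NJ\,dF/F^2$. Each unit of barrier is therefore weighted by Jain's index.

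Suppose $F$ is Morse, meaning that its critical points are nondegenerate, and let $\mathcal C$ be the set of these points. For $x\in\mathcal C$, let $W(x)$ be the least total $V$-cost of a spanning tree on $\mathcal C$ with all edges directed toward $x$.

**Theorem 1.** Let $\lambda_k=0$, $\gamma_k=\gamma_0k^{-\upsilon}$ with $0<\upsilon<\frac12$, and $\alpha_k=\gamma_k/\beta_k$. Here the $\beta_k$ are nondecreasing positive integers with $\beta_k\to\infty$ and $\beta_k=o(\log k)$. The following hold from every initial model.

1. If $F$ is Morse, the iterates select $\arg\min_{\mathcal C}W$.
2. If $D=q(F)$ for a smooth positive function $q$, the iterates select the global minimizers of $F$. This includes identical deterministic losses.
3. Let $F$ be Morse, and let $\theta^\circ$ be a local minimizer with gradient-flow basin $B$. Choose $\delta>0$ so that the component $B_\delta$ of $\{F\le F(\theta^\circ)+\delta\}$ containing $\theta^\circ$ has no other critical point. If
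$$\frac{\delta}{\max_{B_\delta}D}>\frac{\sqrt d\,\max\|\nabla F\|}{\min_{\mathbb T^d\setminus B}D}, \tag{3}$$
then the iterates select $\{\theta^\circ\}$.

*Proof:* See Appendix C.

Condition (3) can hold even when $\theta^\circ$ is the worst local minimizer, as Example 1 shows.

### B. Selection Along a Valley

We return to $\mathbb R^d$ and consider minimizers that are not isolated, as in overparameterized models.

**Assumption 3.** $M\subset\mathbb R^d$ is a compact connected smooth manifold without boundary, with $1\le\dim M<d$, on which $\nabla F=0$. For $x\in M$, the restriction $H(x)$ of $\nabla^2F(x)$ to the normal space is positive definite.

We use the step sizes
$$\alpha_k=\alpha_0k^{-\upsilon_1},\qquad\gamma_k=\gamma_0k^{-\upsilon_2},\qquad0<\upsilon_2<\upsilon_1,\qquad\upsilon_1+\upsilon_2<1. \tag{4}$$
Let $\mathcal E$ be the event that $\operatorname{dist}(\theta_k,M)\to0$.

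**Lemma 2.** Let Assumption 3 and (4) hold, with $\lambda_k=o(\log k)$. Then $\mathbb P(\mathcal E)>0$ from every initial model. Moreover, $\mathbb P(\mathcal E\mid\theta_n=\theta)\to1$ as $n\to\infty$, uniformly for $\theta$ in a neighborhood of $M$. Almost surely on $\mathcal E$, $\operatorname{dist}(\theta_k,M)=O(k^{-c})$.

*Proof:* See Appendix D-A.

Put $\kappa=\min\{2\upsilon_1,\upsilon_1+3\upsilon_2\}$. Let $\nu_K$ be the empirical law of $\theta_1,\dots,\theta_K$, with equal weights if $\kappa<1$ and weights proportional to $1/k$ if $\kappa=1$. Define
$$\Delta_Hu=\Delta_Mu-\tfrac12\langle\nabla_M\log\det H,\nabla_Mu\rangle,\qquad \pi_\lambda(dx)\propto\frac{\operatorname{vol}_M(dx)}{D(x)^{1+\lambda}\sqrt{\det H(x)}}, \tag{5}$$
where $\pi_\lambda$ is normalized to be a probability measure.

**Theorem 2.** Let Assumption 3 and (4) hold, with $\lambda_k=0$. The following hold almost surely on $\mathcal E$.

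1. *Frozen phase.* If $\kappa>1$, then $\theta_k$ converges to a point of $M$. The law of this point charges every nonempty open subset of $M$.
2. *Fading phase.* If $\kappa\le1$ and $\upsilon_1<3\upsilon_2$, then $\nu_K$ converges weakly to $\pi_0$.
3. *Smoothing phase.* If $\kappa\le1$ and $\upsilon_1>3\upsilon_2$, then every limit point of $\nu_K$ is invariant under the flow of the tangential part of $-b$. For $\Phi_k$ uniform on the sphere, it is supported on the critical points of $\operatorname{tr}H$ on $M$.
4. *Critical line.* If $\kappa\le1$ and $\upsilon_1=3\upsilon_2$, then $\nu_K$ converges weakly to the invariant law of $\frac{\alpha_0}{2d}D\Delta_H-\gamma_0^3\langle b,\nabla_M\rangle$.

In cases 2 and 4, the law of the last iterate $\theta_K$, conditional on $\mathcal E$, converges to the same limit.

*Proof:* See Appendix D-C.

Within (4), the frozen phase is exactly the step-size range of [1]. The exponents $(\frac12,\frac16)$ that optimize the rate bound in [1] are the point where the three phases meet.

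Since $F$ is constant on $M$, equation (1) gives the fading phase a simple interpretation. For deterministic losses with $F|_M\neq0$, as $\sigma_n\to0$,
$$\pi_0(dx)\ \propto\ J(x)\,\frac{\operatorname{vol}_M(dx)}{\sqrt{\det H(x)}}.$$
The channel weights each minimizer by its Jain index.

### C. Selecting the Fairest Minimizer

The quadratic term in Algorithm 1 uses the fading to differentiate $D$. The polynomial $w$ is chosen to cancel the other terms of the same order.

**Theorem 3.** Let Assumption 3 and (4) hold, with $\upsilon_1<\min\{\frac12,3\upsilon_2\}$. The following hold almost surely on $\mathcal E$.

1. If $\lambda_k\equiv\lambda$, then $\nu_K$ converges weakly to $\pi_\lambda$.
2. If the $\lambda_k$ are nondecreasing integers with $\lambda_k\to\infty$ and $\lambda_k=o(\log k)$, then the iterates select $\arg\min_MD$.

*Proof:* See Appendix D-D.

No convexity of $D$ is needed. The set $\arg\min_MD$ consists of the minimizers at which the loss of a uniformly chosen device has the least variance. For deterministic losses with $F|_M\ne0$, it equals $\arg\max_MJ$.

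## IV. Examples

We give two closed-form examples in place of simulations. Both start from a smooth function $\ell>0$ and a smooth function $\chi$ with values in $[0,1]$. Set
$$f_1=\ell\,(1+(N-1)\chi),\qquad f_i=\ell\,(1-\chi)\quad(i\ge2).$$
These losses are nonnegative, and
$$F=N\ell,\qquad J=\frac1{1+(N-1)\chi^2},\qquad D=N\Big(\sigma_n^2+\frac{\ell^2}{J}\Big).$$
Changing $\chi$ changes the split and leaves the objective unchanged.

**Example 1 (any well can win).** Let $\ell$ be any positive Morse function on $\mathbb T^d$, and let $\theta^\circ$ be any local minimizer. With $\chi\equiv0$, the iterates of Theorem 1 select the global minimizers.

Now take $\delta$ proportional to $N$, so that $B_\delta$ and $B$ do not depend on $N$. Let $\chi=0$ on $B_\delta$ and $\chi=1$ outside $B$. The left side of (3) does not depend on $N$, while the right side is $O(1/N)$. Hence, at any fixed $\sigma_n$ and for all large $N$, the iterates select $\theta^\circ$.

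**Example 2 (fading beats an ideal channel).** Let $d=2$, and let $M$ be the unit circle with polar angle $\psi$. Take $\ell$ radial, equal to $1+(\|\theta\|-1)^2$ near $M$, and take $\chi=\sin^2(\psi/2)$ near $M$. Extend both so that Assumption 2 holds. Then $H$ is constant, and $\pi_0$ has density proportional to $(\sigma_n^2+1/J)^{-1}$.

Put $a=1+\sigma_n^2$. The substitution $t=(N-1)^{1/4}\psi/2$ and dominated convergence give
$$\lim_{N\to\infty}\int J\,d\pi_0=\frac{\int_{\mathbb R}(1+t^4)^{-1}(a+t^4)^{-1}dt}{\int_{\mathbb R}(a+t^4)^{-1}dt}=\frac{a^{3/4}-1}{a-1}.$$
This is about $0.73$ at the noise level $\sigma_n^2=\frac14$ used in [1]. The rule of Theorem 3, part 2, raises the long-run index to $1$.

Over an ideal channel, the same transmissions reveal only $\sum_if_i$ plus noise, and this is unchanged when $\chi$ is rotated. Consider any server rule that outputs a point of $M$. Its expected index, averaged over rotations of $\chi$, equals $\frac1{2\pi}\int J\,d\psi=O(N^{-1/4})$. For some rotation it is therefore $O(N^{-1/4})$, however many rounds are used.

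## V. Conclusion

Fading makes the noise of 1P-ZOFL depend on how the loss is shared. We determined the resulting selection among wells and along valleys, and showed how the server can use it to find the fairest point of a valley. The results are asymptotic, assume independent rounds, and require more slowly decaying steps than those of [1] for selection to occur. Finite-time bounds with explicit dependence on the dimension remain open.

## Appendix A: On the Estimated Gradient

We prove Lemma 1. Fix $\theta_k=\theta$ and drop the round index. The variable $z=r/s$ is standard normal, and $\theta'=\theta+\gamma sz\Phi$. Gaussian conditioning gives
$$\mathbb E[h'_i|z]=\frac{\rho z}s,\qquad\mathbb E[h'_ih'_j|z]=\delta_{ij}+\frac{\rho^2}{s^2}(z^2-1).$$
Let $G=\mathbb E(\sum_if_i)^2=F^2+\sum_i\operatorname{Var}f_i$, which is smooth with bounded derivatives. Then
$$\mathbb E[y|z,\Phi]=\frac{\rho z}sF(\theta'),\qquad\mathbb E[y^2|z,\Phi]=D(\theta')+\frac{\rho^2}{s^2}(z^2-1)G(\theta'). \tag{6}$$

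Expand the first identity to third order in $\gamma$. Since $\mathbb Ez=\mathbb Ez^3=0$ and $\mathbb Ez^4=3$,
$$\mathbb E[\Phi y]=\frac{\rho\gamma}d\nabla F+\gamma^3b+O(\gamma^4).$$
Next, $\mathbb E[zw(z)]=2-1=1$ and $\mathbb E[z^3w(z)]=6-5=1$. In the first-order expansion of the second identity, the coefficient of $\nabla G$ therefore vanishes. Using $\mathbb E\Phi=0$, we obtain
$$\mathbb E[\Phi\,w(z)y^2]=\frac{\gamma s}d\nabla D+O(\gamma^2).$$
Multiplying by $\mu$ and adding the two displays gives the stated mean.

The losses are bounded, so $y$ and $w(z)$ have uniformly bounded moments of each order, and so does $\|g\|$. Finally, (6) and $\mathbb E(z^2-1)=0$ give $\mathbb E[\Phi\Phi^Ty^2]=DI/d+O(\gamma)$. The remaining terms of $\mathbb E[gg^T]$ are $O(\mu)$. ∎

## Appendix B: On Averaging

### A. A Poisson Equation With Growing Drift

**Lemma 3.** Let $X$ be a compact connected Riemannian manifold without boundary. For $m\ge0$, let
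$$\mathcal A_m=a\Delta_X+\langle v_0+mv_1,\nabla\rangle,$$
where $a>0$, $v_0$ and $v_1$ are smooth. Let $\varpi_m$ be the invariant probability measure of $\mathcal A_m$. For every smooth $\varphi$ there are smooth functions $u_m$ and a constant $C$, independent of $m$, such that
$$\mathcal A_mu_m=\varphi-\varpi_m(\varphi),\qquad\|u_m\|_{C^3}\le e^{C(1+m)}.$$

*Proof.* The operator is elliptic of index zero, and by the maximum principle its kernel consists of the constants. The Fredholm alternative gives the uniqueness of $\varpi_m$ and a smooth solution $u_m$. Normalize it by $\min u_m=0$.

Rescale coordinate balls of radius $4r$, where $r=c/(1+m)$, to unit size. The rescaled equations are uniformly elliptic. Their coefficients and right sides are bounded in $C^2$, uniformly in $m$. The inhomogeneous Harnack inequality [22, Theorems 9.20 and 9.22] gives $\sup u_m\le C(\inf u_m+1)$ on each ball of radius $r$.

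Any point is joined to a zero of $u_m$ by a chain of $O(1+m)$ overlapping balls of this radius. Hence $\|u_m\|_\infty\le e^{C(1+m)}$. Interior Schauder estimates on the rescaled balls give $\|u_m\|_{C^3}\le Cr^{-3}(\|u_m\|_\infty+1)$. ∎

### B. A Pathwise Averaging Lemma

**Lemma 4.** In the setting of Lemma 1, suppose $\alpha_k^2=O(k^{-\kappa})$ with $0<\kappa<1$. Let $U_k$ be deterministic functions with $\|U_k\|_{C^1}\le k^{o(1)}$, and suppose the sequence changes at most $K^{o(1)}$ times up to index $K$. Then
$$\frac1K\sum_{k\le K}k^\kappa\,\mathcal G_kU_k\to0\quad\text{almost surely}.$$
If instead $\kappa=1$ and $U$ is fixed, then $(\log K)^{-1}\sum_{k\le K}\mathcal G_kU\to0$ almost surely.

*Proof.* Write $U_k(\theta_{k+1})-U_k(\theta_k)=\mathcal G_kU_k+e_k$. The $e_k$ are martingale differences with $\mathbb Ee_k^2\le k^{-\kappa+o(1)}$. Thus $\sum_kk^{2\kappa-2}\mathbb Ee_k^2<\infty$. Martingale convergence and Kronecker's lemma give $K^{-1}\sum_{k\le K}k^\kappa e_k\to0$.

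On a block of indices in $[1,K]$ where $U_k=U$, summation by parts gives
$$\Big|\sum k^\kappa\big(U(\theta_{k+1})-U(\theta_k)\big)\Big|\le2K^\kappa\|U\|_\infty .$$
The total over all blocks is $K^{\kappa+o(1)}=o(K)$, which proves the first claim.

For $\kappa=1$, the increments of $U$ telescope to a bounded quantity, and $\sum_{k\ge2}\mathbb Ee_k^2/\log^2k<\infty$. Kronecker's lemma applies again. ∎

## Appendix C: Proof of Theorem 1

### A. Reduction to a Diffusion

On $\mathbb T^d$, let $\mathcal A_\beta=D\Delta-2\rho\beta\langle\nabla F,\nabla\rangle$, with invariant law $\varpi_\beta$. Since $\eta_k=2\rho\beta_k\cdot\alpha_k^2/(2d)$, expansion (2) becomes
$$\mathcal G_kU=\frac{\alpha_k^2}{2d}\Big(\mathcal A_{\beta_k}U(\theta_k)+O\big(k^{-\upsilon+o(1)}\|U\|_{C^3}\big)\Big).$$
Fix a smooth $\varphi$, and take $u_\beta$ from Lemma 3. Put $\kappa=2\upsilon$ and $U_k=2d\gamma_0^{-2}\beta_k^2u_{\beta_k}$. Because $\beta_k=o(\log k)$, we have $\|U_k\|_{C^3}\le k^{o(1)}$, and the sequence changes at most $\beta_K$ times up to $K$. Moreover,
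$$k^\kappa\mathcal G_kU_k=\varphi(\theta_k)-\varpi_{\beta_k}(\varphi)+O(k^{-\upsilon+o(1)}).$$
Lemma 4 yields
$$\frac1K\sum_{k\le K}\big(\varphi(\theta_k)-\varpi_{\beta_k}(\varphi)\big)\to0\quad\text{almost surely}.$$
Apply this to countably many nonnegative cutoff functions. It follows that the iterates select any closed set on which $\varpi_\beta$ concentrates as $\beta\to\infty$.

### B. The Three Assertions

*Part 1.* We use the following theorem [18, Ch. 6, Theorem 4.2]. Consider a nondegenerate small-noise diffusion on a compact connected manifold, with quasi-potential $V$. Call $x$ and $x'$ equivalent if $V(x,x')=V(x',x)=0$. Suppose finitely many compact equivalence classes contain all $\omega$-limit sets of the drift. Then the invariant law concentrates, as the noise vanishes, on the classes of least spanning-tree cost.

The quasi-potential of $(2\rho\beta)^{-1}\mathcal A_\beta$ is our $V$. Every $\omega$-limit set is a critical point, since $F$ is Morse. It remains to check that each critical point forms its own class. We have
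$$\|\dot\phi+\nabla F\|^2\ge2\|\dot\phi\|\|\nabla F\|+2\langle\dot\phi,\nabla F\rangle,$$
so a closed loop costs at least $(2\max D)^{-1}\oint\|\nabla F\|\,\|d\phi\|$. A loop through a critical point and a fixed different point crosses a fixed annulus on which $\|\nabla F\|$ is bounded below. Its cost is therefore bounded away from zero, and the theorem applies.

*Part 2.* Choose $\Gamma$ with $\Gamma'=1/q$. Then $\mathcal A_\beta=D\,(\Delta-2\rho\beta\langle\nabla\Gamma(F),\nabla\rangle)$. Integration by parts shows that $\varpi_\beta$ has density proportional to $D^{-1}e^{-2\rho\beta\Gamma(F)}$. Since $\Gamma$ is strictly increasing, this law concentrates on the global minimizers of $F$.

*Part 3.* We compare the cost of leaving the well with the cost of entering it, as in the radius–coradius argument of [19].

A path from $\theta^\circ$ to another critical point must reach the level $F(\theta^\circ)+\delta$, and it stays in $B_\delta$ until it first does so. Since $\|\dot\phi+\nabla F\|^2\ge4\langle\dot\phi,\nabla F\rangle$, its cost is at least the left side of (3).

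Conversely, let $x\ne\theta^\circ$ be critical and put $L=\max\|\nabla F\|$. Move from $x$ toward $\theta^\circ$ along a shortest segment at speed $L$, and stop just after first entering $B$. Outside $B$, the cost per unit length is at most $L/\min_{\mathbb T^d\setminus B}D$, and the length is at most $\sqrt d$. Then follow the gradient flow, at no cost, to a point arbitrarily near $\theta^\circ$. Finish with a short segment. The portions inside $B$ can be made arbitrarily cheap, so $V(x,\theta^\circ)$ is at most the right side of (3).

Now take an optimal tree directed toward $x$. Delete the edge leaving $\theta^\circ$ and add the edge $x\to\theta^\circ$. The result is a tree directed toward $\theta^\circ$, and by (3) it is strictly cheaper. Thus $\theta^\circ$ is the unique minimizer of $W$, and Part 1 applies. ∎

## Appendix D: Convergence Along a Valley

### A. Proof of Lemma 2: Attraction

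Let $\Lambda=F-F|_M$. In a thin tubular neighborhood of $M$, the functions $\Lambda$, $\|\nabla F\|^2$ and $\operatorname{dist}(\cdot,M)^2$ are comparable. Let $\mathcal U_\delta$ be the part of this neighborhood where $\Lambda<\delta$. Fix a small $\delta$, and write $\mathcal U=\mathcal U_\delta$.

Choose a smooth cutoff $\zeta$ with values in $[0,1]$, equal to one on $\mathcal U$ and supported in $\mathcal U_{2\delta}$. The function $Y=\zeta\Lambda+(1-\zeta)\delta$ equals $\Lambda$ on $\mathcal U$ and is at least $\delta$ elsewhere.

Put $\epsilon_k=k^{-c_0}$ with $c_0=\min\{2\upsilon_2,(\upsilon_1-\upsilon_2)/2\}$. Then $(1+\lambda_k)\alpha_k^2+\alpha_k\gamma_k^3\le C\eta_k\epsilon_k$. Write $Y_k=Y(\theta_k)$ and $\xi=Y_{k+1}-Y_k$. On $\{\theta_k\in\mathcal U\}$, expansion (2) and Taylor's formula give
$$\mathbb E[\xi|\mathcal H_k]\le-c\eta_kY_k+C\eta_k\epsilon_k,\qquad|\xi|\le C\big(\sqrt{Y_k}\,\alpha_k\|g_k\|+\alpha_k^2\|g_k\|^2\big).$$
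For an integer $p\ge2$,
$$Y_{k+1}^p\le Y_k^p+pY_k^{p-1}\xi+C\big(Y_k^{p-2}\xi^2+|\xi|^p\big).$$
After taking conditional expectations, each error term is at most $C\eta_kY_k^{p-j}\epsilon_k^j$ for some $j\in\{1,2,p/2,p\}$. Young's inequality therefore gives, on $\{\theta_k\in\mathcal U\}$,
$$\mathbb E[Y_{k+1}^p|\mathcal H_k]\le(1-c\eta_k)Y_k^p+C\eta_k\epsilon_k^p.$$

Take $p$ with $pc_0\ge2$. Since $k\eta_k\to\infty$, we have $(k+1)(1-c\eta_k)\le k$ for large $k$. Consequently, for large $n$, the process
$$Z_k=kY_k^p+C\sum_{l\ge k}(l+1)\eta_l\epsilon_l^p,\qquad k\ge n,$$
stopped on leaving $\mathcal U$, is a nonnegative supermartingale. It is almost surely bounded. Hence, on the event
$$A^n=\{\theta_k\in\mathcal U\text{ for all }k\ge n\},$$
we have $\operatorname{dist}(\theta_k,M)=O(k^{-1/(2p)})$. In particular, $\mathcal E=\bigcup_nA^n$ up to a null set.

At an exit, $Z_k\ge n\delta^p$. If $\theta_n\in\mathcal U_{\delta/2}$, the maximal inequality bounds the exit probability by $2^{-p}+o(1)$. Since $p$ is arbitrary, this probability tends to zero uniformly.

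Finally, given $\theta_k$, $\Phi_k$ and $r_k$, the variable $y_k$ has a positive density on $\mathbb R$. Also, $w(r_k/s)$ is arbitrarily small with positive probability. The conditional support of $g_k$ thus contains every line through the origin and a point of the support of $\Phi_k$. These lines span $\mathbb R^d$, so $\theta_n$ has full support for $n>d$. Together with the preceding paragraph, this gives $\mathbb P(\mathcal E)>0$. ∎

### B. Reduction to the Manifold

For smooth $F$ satisfying Assumption 3, the gradient flow from each point $\theta$ near $M$ converges to a point $\Psi(\theta)\in M$, and the map $\Psi$ is smooth [23]. We take $\delta$ small enough that this holds on $\mathcal U_{2\delta}$.

The map $\Psi$ is constant along the flow, so $d\Psi\,\nabla F=0$. Differentiating at a point of $M$ gives $d\Psi\,\nabla^2F=0$. Since $\Psi$ fixes $M$, its differential there is the orthogonal projection onto the tangent space.

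Extend $u\in C^\infty(M)$ to $\hat u=\zeta\cdot(u\circ\Psi)$. Then $\|\hat u\|_{C^3}\le C\|u\|_{C^3}$, and
$$\langle\nabla F,\nabla\hat u\rangle=0\ \text{ on }\mathcal U,\qquad\nabla\hat u=\nabla_Mu\ \text{ and }\ \Delta\hat u=\Delta_Hu\ \text{ on }M. \tag{7}$$
Only the last identity needs proof; related formulas appear in [11], [12]. Let $v$ be smooth and compactly supported in $\mathcal U$. Integration by parts and the first identity give
$$\int v\,\Delta\hat u\,e^{-\Lambda/t}d\theta=-\int\langle\nabla v,\nabla\hat u\rangle e^{-\Lambda/t}d\theta.$$
Divide by $(2\pi t)^{(d-\dim M)/2}$ and let $t\to0$. Laplace's method [24] yields
$$\int_Mv\,\Delta\hat u\,\frac{d\operatorname{vol}_M}{\sqrt{\det H}}=-\int_M\langle\nabla_Mv,\nabla_Mu\rangle\frac{d\operatorname{vol}_M}{\sqrt{\det H}}=\int_Mv\,\Delta_Hu\,\frac{d\operatorname{vol}_M}{\sqrt{\det H}}.$$
Since $v$ is arbitrary, (7) follows.

Define
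$$\mathcal B_\lambda=D\Delta_H-\lambda\langle\nabla_MD,\nabla_M\rangle=D\Big(\Delta_M+\Big\langle\nabla_M\log\frac{D^{-\lambda}}{\sqrt{\det H}},\nabla_M\Big\rangle\Big).$$
Integration by parts shows that its invariant law is $\pi_\lambda$ from (5).

When $\theta_k\in\mathcal U$, put $x_k=\Psi(\theta_k)$, so that $\|\theta_k-x_k\|\le C\operatorname{dist}(\theta_k,M)$. By (7), the leading term of (2) vanishes exactly. What remains is
$$\mathcal G_k\hat u=\frac{\alpha_k^2}{2d}\mathcal B_{\lambda_k}u(x_k)-\alpha_k\gamma_k^3\langle b,\nabla_Mu\rangle(x_k)+O\Big(k^{-\kappa}(1+\lambda_k)\big(k^{-c}+\operatorname{dist}(\theta_k,M)\big)\|u\|_{C^3}\Big). \tag{8}$$

### C. Proof of Theorem 2

*Frozen phase.* Apply (8) to the coordinate functions on $M$. Consider the process $\hat u(\theta_k)$ for $k\ge n$, stopped on leaving $\mathcal U$. Its drift has absolute sum $O(n^{1-\kappa})$, and its martingale part has total variance $O(n^{1-\kappa})$. Hence $x_k$, and therefore $\theta_k$, converges almost surely on each $A^n$.

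By Doob's inequality, the oscillation of the stopped process after time $n$ tends to zero in probability, uniformly in $\theta_n\in\mathcal U$. For large $n$, the iterate $\theta_n$ lies in any prescribed small ball centered on $M$ with positive probability. Lemma 2 and the oscillation bound then show that the limit lies near the center with positive probability.

*Time averages.* Suppose $\kappa\le1$, and let
$$\mathcal L=\lim_{k\to\infty}k^\kappa\Big(\frac{\alpha_k^2}{2d}\mathcal B_0-\alpha_k\gamma_k^3\langle b,\nabla_M\rangle\Big).$$
On $\mathcal E$, equation (8) gives $k^\kappa\mathcal G_k\hat u=\mathcal Lu(x_k)+o(1)$. Apply Lemma 4 to a countable $C^2$-dense family of smooth functions $u$. Almost surely on $\mathcal E$, the measures $\nu_K$ are tight, and each limit point $\nu$ is supported on $M$ and satisfies
$$\int\mathcal Lu\,d\nu=0\qquad\text{for all smooth }u. \tag{9}$$

If $\upsilon_1\le3\upsilon_2$, then $\mathcal L$ is elliptic. Let $\pi$ be its invariant law. Solving $\mathcal Lu=\varphi-\pi(\varphi)$ by Lemma 3 and using (9) gives $\nu=\pi$. For $\upsilon_1<3\upsilon_2$, the operator $\mathcal L$ is a positive multiple of $\mathcal B_0$, so $\pi=\pi_0$. For $\upsilon_1=3\upsilon_2$, it is $\alpha_0$ times the operator in case 4.

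If $\upsilon_1>3\upsilon_2$, then $\mathcal L=-\alpha_0\gamma_0^3\langle b,\nabla_M\rangle$. Applying (9) to functions composed with the flow of this vector field shows that $\nu$ is invariant. For $\Phi$ uniform on the sphere,
$$b=\frac{3\rho s^2}{2d(d+2)}\nabla\Delta F,\qquad\Delta F=\operatorname{tr}H\ \text{ on }M.$$
Taking $u=\operatorname{tr}H$ in (9) gives $\int\|\nabla_M\operatorname{tr}H\|^2d\nu=0$.

*Last iterate.* Suppose $\mathcal L$ is elliptic. Fix a smooth $\varphi$, and let $u_t=e^{t\mathcal L}\varphi$. This function is smooth in $(t,x)$ and converges uniformly to $\pi(\varphi)$ as $t\to\infty$.

Fix $T$ and a large $n$. For $k\le K$, put $t_k=\sum_{l=k}^{K-1}l^{-\kappa}$, and let $j$ be the largest index with $t_j\ge T$. Then $t_j\le T+1$, and $j\to\infty$ as $K\to\infty$. Set
$$X_k=\hat u_{t_k}(\theta_k),\qquad A_k=\{\theta_l\in\mathcal U\text{ for }n\le l\le k\}.$$
Since $\partial_tu_t=\mathcal Lu_t$, equation (8) gives, on $A_k$ and for $j\le k<K$,
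$$\big|\mathbb E[X_{k+1}-X_k|\mathcal H_k]\big|\le C_T\,k^{-\kappa}\big(k^{-c}+\operatorname{dist}(\theta_k,M)\big).$$
By Appendix D-A and bounded convergence, $\mathbb E[1_{A_k}\operatorname{dist}(\theta_k,M)]\to0$. Therefore
$$\mathbb E\sum_{k=j}^{K-1}1_{A_k}(X_{k+1}-X_k)\to0 .$$
The sum telescopes, so it is bounded. It equals $1_{A^n}(X_K-X_j)$ outside $A_j\setminus A^n$, an event whose probability tends to zero. It follows that
$$\limsup_{K\to\infty}\Big|\mathbb E\big[1_{A^n}\big(\varphi(x_K)-\pi(\varphi)\big)\big]\Big|\le\sup_{t\ge T}\|u_t-\pi(\varphi)\|_\infty.$$
Let $T\to\infty$ and then $n\to\infty$. Since $\theta_K-x_K\to0$ on $\mathcal E$, the conditional law of $\theta_K$ converges to $\pi$. ∎

### D. Proof of Theorem 3

Here $\kappa=2\upsilon_1<1$, and $\alpha_k\gamma_k^3=O(k^{-\kappa-c})$. The family $\mathcal B_\lambda$ has the form required by Lemma 3. For a smooth $\varphi$, take $u_\lambda$ with
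$$\mathcal B_\lambda u_\lambda=\varphi-\pi_\lambda(\varphi),\qquad\|u_\lambda\|_{C^3}\le e^{C(1+\lambda)}.$$
Let $U_k=\hat u_{\lambda_k}$. In both parts of the theorem, $\|U_k\|_{C^3}\le k^{o(1)}$, and the sequence changes $O(\log K)$ times up to $K$. By (8) and the rate in Lemma 2, almost surely on $\mathcal E$,
$$k^\kappa\mathcal G_kU_k=\frac{\alpha_0^2}{2d}\big(\varphi(x_k)-\pi_{\lambda_k}(\varphi)\big)+O(k^{-c+o(1)}).$$
Lemma 4 shows that the time average of $\varphi(x_k)-\pi_{\lambda_k}(\varphi)$ tends to zero, where the finitely many rounds spent outside $\mathcal U$ are omitted.

For constant $\lambda$, a countable dense family of functions $\varphi$ gives Part 1. As $\lambda\to\infty$, formula (5) shows that $\pi_\lambda$ concentrates on $\arg\min_MD$. Taking $\varphi=D|_M$, the time average of $D(x_k)$ therefore converges to $\min_MD$. Outside any neighborhood of $\arg\min_MD$ in $M$, the function $D$ exceeds its minimum by a positive constant. The fraction of rounds that $x_k$ spends there thus tends to zero. Since $\theta_k-x_k\to0$, Part 2 follows. ∎
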